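# When Does Information-Theoretic Metric Learning Start to Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many pair constraints information-theoretic metric learning (ITML) needs before its metric separates new similar pairs from new dissimilar ones. Our model has independent pairs in $d$ dimensions, labels that depend on a fixed number of hidden directions, Gaussian noise in the other directions, a whitening prior, and a fixed slack parameter. With $\alpha d$ constraints and thresholds that are fixed multiples of $d$, we locate a sharp transition. Above it, the learned matrix has an eigenvalue of order $d$ and the two kinds of test pairs have different mean distances. Below it, the normalized difference of these means vanishes. Suitable thresholds put the transition at a value $\alpha^*$ that, for one Gaussian hidden direction, is the known threshold of the best spectral method. For weak enough signals, any fixed thresholds lose at most $d$ constraints. In contrast, the customary choice of the 5th and 95th percentiles moves the transition to an explicit multiple of $d^{3/2}$. There we find the learned metric exactly: it is given by a trace-regularized squared-hinge problem on the hidden directions. For weak enough signals, we also find the point at which the constraints without slack become infeasible.

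## 1. Introduction

ITML (Davis et al., 2007) learns a Mahalanobis matrix from pairs marked similar or dissimilar. It asks that similar pairs fall below a distance $u$ and dissimilar pairs above a distance $\ell$, and it stays close to a prior matrix in LogDet divergence. Its authors draw a modest number of random pairs and take $u$ and $\ell$ to be the 5th and 95th percentiles of the observed distances.

A Mahalanobis matrix has about $d^2/2$ entries. With far fewer constraints than that, ITML can move each training distance almost independently of the others, so fitting the constraints says little about new pairs. This raises a natural question. At what point does ITML stop memorizing and start learning, and how does that point depend on $u$ and $\ell$?

We answer this question when the labels depend on a few hidden directions and the remaining directions are Gaussian noise. The inverse of the ITML solution is the identity plus a weighted scatter matrix of the training pairs. As pairs accumulate, an outlying eigenvalue of this matrix moves toward zero. The LogDet term prevents it from crossing zero, and the learned matrix instead grows a very large eigenvalue. We call this *condensation*.

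Our first result concerns $m=\alpha d$ constraints and thresholds that are fixed multiples of $d$. We compute a number $\alpha_{\rm eff}\le\alpha$ from the parameters of ITML and the label frequencies, and a number $\alpha^*$ from the data distribution. Condensation occurs if $\alpha_{\rm eff}>\alpha^*$ and does not occur if $\alpha_{\rm eff}<\alpha^*$. Suitable thresholds give $\alpha_{\rm eff}=\alpha$. Any fixed thresholds give $\alpha_{\rm eff}>\alpha-1$ once $\alpha$ is large.

Our second result concerns the percentile rule. In high dimensions the two percentiles differ by a relative amount of order $d^{-1/2}$. We show that the learned metric then performs at chance until $m$ reaches an explicit multiple of $d^{3/2}$, and we give its limiting test performance at every multiple of $d^{3/2}$. In this regime the LogDet divergence, which keeps the matrix at full rank, acts on the hidden directions as a trace-norm penalty.

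## 2. Related Work

Generalization in metric learning has mainly been studied through stability and uniform convergence (Jin et al., 2009; Cao et al., 2016; Verma & Branson, 2015). Jain et al. (2017) give upper and minimax lower bounds for low-rank metrics. These results give rates for norm-constrained or norm-regularized classes. They do not locate a transition for ITML or identify its output. Hu (2026) studies LogDet metric learning under a rank budget, whereas our low-rank structure arises without one.

The closest work concerns spectral estimators in Gaussian index models. Lu & Li (2020) found their phase transition, Mondelli & Montanari (2019) found the optimal weights, and Krzakala et al. (2026) treat several indices. The outlier calculation in our Lemma 2 is of the kind made in those papers. There the weights are prescribed. In ITML they are Lagrange multipliers that depend on the whole sample.

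Precise asymptotics for semidefinite problems with rank-one Gaussian measurements are available when $m$ is of order $d^2$ (Maillard & Bandeira, 2023; Erba et al., 2025). To our knowledge, none have been given for LogDet metric learning with $m$ between $d$ and $d^{3/2}$.

Several ideas are borrowed. Condensation is familiar from spherical spin models (Kosterlitz et al., 1976) and from the analysis of semidefinite relaxations by Javanmard et al. (2016). Building a primal solution from the edge of a spectrum follows Montanari & Sen (2016). Our use of Gordon's inequality is similar to that of Montanari & Zhou (2022).

## 3. Problem Formulation

A pair of points is described by its difference $v\in\mathbb R^d$ and a label $y$, with $y=-1$ for similar and $y=+1$ for dissimilar. In an orthonormal basis unknown to the learner,
$$v=(s,g),\qquad s\in\mathbb R^r,\qquad g\sim N(0,I_{d-r}),$$
where $g$ is independent of $(s,y)$. The rank $r$ and the law of $(s,y)$ do not depend on $d$. We assume that $s$ is sub-Gaussian, has a density, and satisfies $\mathbb E ss^T=I$. Put
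$$\pi_\pm=\Pr(y=\pm1),\qquad M=\mathbb E[ss^T\mid y=1]-\mathbb E[ss^T\mid y=-1],\qquad \Delta=\lambda_{\max}(M).$$
We assume $\pi_\pm>0$ and $\Delta>0$. Note that
$$\mathbb E[ss^T\mid y=\pm1]=I\pm\pi_\mp M, \tag{3.1}$$
so $\Delta\le1/\pi_+$.

The prior is the identity. By the linear invariance of LogDet, this also covers correlated data with the inverse population covariance of $v$ as prior. One example is Gaussian data labeled by thresholding a rank-$r$ distance. Another is a mixture of $r+1$ Gaussians with common covariance, where a pair is similar when its points come from the same component.

The training set consists of $m$ independent copies $(v_i,y_i)$. Write $q_A(v)=v^TAv/d$, and measure the thresholds $b_-=u<b_+=\ell$ on this scale. Let
$$\psi(x)=x-1-\log x,\qquad D(A,B)=\operatorname{tr}(AB^{-1})-\log\det(AB^{-1})-\dim A .$$
Eliminating the slack variables from problem (4.5) of Davis et al. (2007) shows that ITML returns the minimizer $\hat A$ over $A\succ0$ of
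$$F(A)=D(A,I)+\sum_{i=1}^m L_{y_i}(q_A(v_i)), \tag{3.2}$$
where
$$L_-(p)=\gamma\,\psi(p/u)\,\mathbf 1\{p>u\},\qquad L_+(p)=\gamma\,\psi(p/\ell)\,\mathbf 1\{p<\ell\}.$$
The slack parameter $\gamma\in(0,\infty)$ is fixed. Each $L_y$ is convex, and $L_y'$ is bounded and Lipschitz away from $0$.

We write $A_{11},A_{12},A_{22}$ for the blocks of $A$ corresponding to $(s,g)$. On a new pair $(v,y)$ we measure the *separation* and the *advantage*:
$$\operatorname{sep}(A)=\mathbb E[q_A(v)\mid y=1]-\mathbb E[q_A(v)\mid y=-1]=\langle M,A_{11}\rangle/d,$$
$$\operatorname{adv}(A)=\sup_t\big\{\Pr(q_A(v)>t\mid y=1)-\Pr(q_A(v)>t\mid y=-1)\big\}.$$
Limits of random quantities are in probability as $d\to\infty$. Bounds written with $O(\cdot)$ hold with probability tending to one, which we abbreviate as w.h.p. We use Gaussian and spherical concentration and the Bernstein and Hanson–Wright inequalities in their standard forms (Vershynin, 2018).

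All our lower bounds on $F$ come from the following lemma.

**Lemma 1.** *Suppose $y_i\lambda_i\le0$ and $\lambda_ib_{y_i}<\gamma$ for all $i$. Put $P=I+\frac1d\sum_i\lambda_iv_iv_i^T$ and $L_y^*(\lambda)=-\gamma\log(1-\lambda b_y/\gamma)$. Then for all $A,R\succ0$,*
$$F(A)\ge\langle P-R,A\rangle+D(A,R^{-1})+\log\det R-\sum_iL^*_{y_i}(\lambda_i). \tag{3.3}$$
*Moreover, if $D(A,B)\le h$, then*
$$\|A-B\|_F\le4\|B\|(h+\sqrt h). \tag{3.4}$$

*Proof.* For such $\lambda$, $L_y^*$ is the convex conjugate of $L_y$. Substituting $L_y(q)\ge\lambda q-L_y^*(\lambda)$ in (3.2) gives (3.3). For (3.4), apply $\psi(x)\ge\frac14\min\{(x-1)^2,|x-1|\}$ to the eigenvalues of $B^{-1/2}AB^{-1/2}$. ∎

## 4. Fixed Thresholds

In this section $m=\lfloor\alpha d\rfloor$, and $0<u<\ell$ are fixed. We first study scatter matrices with one weight per label. We then use them to locate the transition, and finally to decide feasibility without slack.

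### 4.1. Scatter Matrices with Two Weights

For $\theta=(\theta_-,\theta_+)\in(0,\infty)^2$, define
$$\mu_y=\frac1{\theta_y}-1,\qquad c(\theta)=1-\alpha\,\mathbb E(1-\theta_y),\qquad\beta(\theta)=\alpha\,\mathbb E(1-\theta_y)^2,$$
$$T(\theta)=c(\theta)I+\frac1d\sum_i\mu_{y_i}v_iv_i^T,\qquad\Gamma(\theta)=I_r-\alpha\pi_+\pi_-(\theta_+-\theta_-)M .$$
We will also shrink the weights. For $x>0$ with $1+x\mu_\pm>0$, put
$$\theta^x_y=\frac1{1+x\mu_y},\qquad z(x)=c(\theta)-\frac1x+\alpha\,\mathbb E\frac{\mu_y}{1+x\mu_y}.$$
Direct calculation gives
$$z(1)=0,\qquad z'(x)=\frac{1-\beta(\theta^x)}{x^2},\qquad T(\theta^x)=x\big(T(\theta)-z(x)I\big). \tag{4.1}$$
Unless $\theta=(1,1)$, the function $\beta(\theta^x)$ is strictly increasing in $x$.

**Lemma 2.** *Let $\beta(\theta)<1$ and $T=T(\theta)$.*

*(a) $\|T\|=O(1)$, and w.h.p. $T_{22}\succeq c_0I$ for a constant $c_0>0$.*

*(b) $\frac1d\operatorname{tr}T_{22}^{-1}\to1$ and $\frac1d\log\det T_{22}\to\alpha\,\mathbb E\psi(\theta_y)$. Uniformly in $i$,*
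$$\frac1dg_i^TT_{22}^{-1}g_i=\theta_{y_i}+O(d^{-1/3}),\qquad\frac{g_i^TT_{22}^{-2}g_i}{\operatorname{tr}T_{22}^{-2}}=\theta_{y_i}^2+o(1).$$

*(c) Let $W=\binom{I_r}{-T_{22}^{-1}T_{21}}$, so that $W^TTW$ is the Schur complement of $T_{22}$. Then $W^TTW\to\Gamma(\theta)$ and*
$$\|W\|=O(1),\qquad\frac1d\sum_i|W^Tv_i|^4=O(1),\qquad\max_i|W^Tv_i|^2=O(\log d).$$

*Proof.* Condition on all $(s_i,y_i)$. We may assume that the label counts are $\pi_ym+O(d^{2/3})$. Let $G$ have rows $g_i^T$, and write $\mu_i=\mu_{y_i}$ and $c=c(\theta)$.

(a) The bound on $\|T\|$ follows from $\|G\|=O(\sqrt d)$ and $\sum_i|s_i|^2=O(d)$. For the lower bound we use Gordon's (1985) comparison inequality in the following form. For a nonempty closed set $\mathcal H\subset\mathbb R^m$ and $\xi\sim N(0,I_m)$,
$$\mathbb E\min_{|w|=1}\operatorname{dist}(Gw,\mathcal H)\ge\mathbb E\operatorname{dist}(\xi,\mathcal H)-\sqrt d .$$

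By (4.1) there is $x>1$ with $z(x)=:2c_0>0$. Take $\mathcal H=\{h:c+\frac1d\sum_i\mu_ih_i^2\le c_0\}$. If it is empty there is nothing to prove. Otherwise, use
$$\frac{(h_i-\xi_i)^2}{x}+\mu_ih_i^2\ge\frac{\mu_i}{1+x\mu_i}\,\xi_i^2 .$$
Summing over $i$ gives $\operatorname{dist}(\xi,\mathcal H)^2\ge(1+xc_0-o(1))d$. The minimum in Gordon's inequality is 1-Lipschitz in $G$. Hence, outside an event of exponentially small probability, no unit vector $w$ has $Gw\in\mathcal H$. This proves (a). A union bound gives the same conclusion for all the matrices $T_{(i)}=T_{22}-\mu_ig_ig_i^T/d$.

(b) By Silverstein & Bai (1995), the spectral distribution of $T_{22}$ converges to a law whose Stieltjes transform $x(t)$ satisfies $z(x(t))=t$. Their theorem allows weights of either sign. By (a), $x(t)$ is continuous for $t\le0$, and it tends to $0$ as $t\to-\infty$. By (4.1), $z$ is an increasing bijection from $(0,1]$ to $(-\infty,0]$. Therefore $x(0)=1$, that is, $\bar x:=\frac1d\operatorname{tr}T_{22}^{-1}\to1$.

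For $t\le0$, the limit of $\frac1d\log\det(T_{22}-tI)$ equals
$$(c-t)x(t)-1-\log x(t)+\alpha\,\mathbb E\log(1+\mu_yx(t)).$$
Indeed, both functions have derivative $-x(t)$, and both are $\log(-t)+o(1)$ as $t\to-\infty$. At $t=0$ the expression is $\alpha\,\mathbb E\psi(\theta_y)$.

Let $x_i=g_i^TT_{(i)}^{-1}g_i/d$. Hanson–Wright and eigenvalue interlacing give $\max_i|x_i-\bar x|=O(d^{-1/3})$. The Sherman–Morrison formula gives
$$T_{22}^{-1}g_i=\frac{T_{(i)}^{-1}g_i}{1+\mu_ix_i}.$$
Inserting this in $\operatorname{tr}(T_{22}^{-1}T_{22})=d-r$ yields $z(\bar x)=O(d^{-1/3})$. Since $z'(1)>0$, we get $\bar x=1+O(d^{-1/3})$. Both uniform estimates now follow from the last display, the second after applying Hanson–Wright to $T_{(i)}^{-2}$.

(c) The bound on $\|W\|$ follows from (a). Fix a unit vector $e\in\mathbb R^r$, and put $f_i=s_i^Te$, $k_i=\mu_if_i$ and $\Xi=GT_{22}^{-1}G^T/d$. Then $\|\Xi\|=O(1)$ and
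$$v_i^TWe=f_i-(\Xi k)_i,\qquad e^TW^TTWe=c+\frac{f^Tk-k^T\Xi k}{d}.$$
Let $O$ be an orthogonal matrix that acts separately on the two label classes. Replacing $G$ by $OG$ changes neither $T_{22}$ nor the law of $G$. Thus $\Xi$ has the same law as $O\Xi O^T$ for an independent Haar-distributed $O$ of this form. Spherical concentration and (b) give $k^T\Xi k=\sum_i\theta_{y_i}k_i^2+o(d)$. Since $\mu-\mu^2\theta=1-\theta$,
$$W^TTW\to cI+\alpha\,\mathbb E[(1-\theta_y)ss^T],$$
which equals $\Gamma(\theta)$ by (3.1).

Now restrict to those $O$ that fix $f$. On each class, $\Xi k$ is a bounded multiple of $f$ plus a vector of length $O(\sqrt d)$ whose direction is uniform in the orthogonal complement of $f$. The last two bounds follow, because $s$ is sub-Gaussian. ∎

### 4.2. The Condensation Threshold

The transition is described by four scalars $\chi>0$, $\kappa\ge0$ and $\theta_\pm>0$. Write
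$$p_y=\chi\theta_y+\kappa\theta_y^2,\qquad\lambda_y=L_y'(p_y),$$
and consider the system
$$\theta_y=\frac1{1+\chi\lambda_y},\qquad\chi=c(\theta),\qquad\beta(\theta)\le1,\qquad\kappa\,(1-\beta(\theta))=0. \tag{4.2}$$
It involves only $\alpha,u,\ell,\gamma$ and $\pi_\pm$.

**Lemma 3.** *The system (4.2) has a solution, and every solution has $\theta_-<\theta_+$.*

*Proof.* Minimize
$$F_0=\psi(\chi)+\kappa+\alpha\,\mathbb E[\psi(\theta_y)+L_y(p_y)] \tag{4.3}$$
subject to $\kappa\ge0$ and $\beta(\theta)\le1$. A minimizer exists by coercivity. Let $\eta\ge0$ be the multiplier of the second constraint, so that $\eta(1-\beta)=0$. Stationarity in $\chi$ and in $\theta_y$ gives
$$1+\alpha\,\mathbb E\lambda_y\theta_y=\frac1\chi,\qquad\lambda_y\theta_y=(1-\theta_y)\,\frac{1+2\eta\theta_y}{\chi+2\kappa\theta_y}.$$
Consequently
$$\partial_\kappa F_0=1+\alpha\,\mathbb E\lambda_y\theta_y^2=\frac1\chi-\alpha\,\mathbb E\Big[(1-\theta_y)^2\,\frac{1+2\eta\theta_y}{\chi+2\kappa\theta_y}\Big].$$
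If $\eta\chi>\kappa$, then $\beta=1$ and this derivative is negative. If $\eta\chi<\kappa$, then $\kappa>0$ and the derivative is positive. Both contradict minimality. So $\eta\chi=\kappa$, and the stationarity equations reduce to (4.2).

For any solution, $\lambda_-\ge0\ge\lambda_+$, so $\theta_-\le1\le\theta_+$. Equality throughout would give $\ell\le p_+=p_-\le u$, which is impossible. ∎

Fix any solution, write $\beta=\beta(\theta)$, and define
$$\alpha_{\rm eff}=\alpha\beta-(1-\chi)^2,\qquad\alpha^*=\frac1{\pi_+\pi_-\Delta^2}.$$

**Theorem 1.** *In the model of Section 3, with $m=\lfloor\alpha d\rfloor$ and fixed $u<\ell$ and $\gamma$, the following hold.*

*(i) If $\alpha_{\rm eff}>\alpha^*$, there is a constant $c_1>0$ such that w.h.p.*
$$\|\hat A_{11}\|\ge c_1d,\qquad\operatorname{sep}(\hat A)\ge c_1,\qquad\operatorname{adv}(\hat A)\ge c_1 .$$

*(ii) If $\alpha_{\rm eff}<\alpha^*$, then $\|\hat A_{11}\|=o(d)$ and $\operatorname{sep}(\hat A)\to0$.*

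*(iii) If $\alpha_{\rm eff}<\alpha^*$ and $\beta<1$, then*
$$\|\hat A-\chi T(\theta)^{-1}\|_F=O(d^{1/3}),\qquad\frac1m\sum_i\big(q_{\hat A}(v_i)-\chi\theta_{y_i}\big)^2\to0,\qquad\operatorname{adv}(\hat A)\to0 .$$

In case (iii) the training distances concentrate on two distinct values, one for each label, while test performance is at chance.

*Proof.* Write $T=T(\theta)$ and $\Gamma=\Gamma(\theta)$. With weights $\lambda_i=\lambda_{y_i}$, the matrix $P$ of Lemma 1 equals $T/\chi$. Since
$$\alpha_{\rm eff}=\alpha^2\operatorname{Var}(\theta_y)=\alpha^2\pi_+\pi_-(\theta_+-\theta_-)^2,$$
we have
$$\lambda_{\min}(\Gamma)=1-\sqrt{\alpha_{\rm eff}/\alpha^*}. \tag{4.4}$$
For $x<1$, put $T^x=T(\theta^x)$ and $\Gamma^x=\Gamma(\theta^x)$. Lemma 2 applies to $\theta^x$, and (4.1) gives $T\preceq T^x/x$.Below, $\delta$ denotes any error that vanishes when first $d\to\infty$ and then $x\uparrow1$. For example, $\|T-T^x\|=\delta$. We also have $D(\hat A,I)\le F(I)=O(d)$, and hence $\operatorname{tr}\hat A=O(d)$.

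*Upper bound.* Let
$$A^x=I_r\oplus\Big(\chi\,(T^x_{22})^{-1}+\kappa d\,\frac{(T_{22}^x)^{-2}}{\operatorname{tr}(T_{22}^x)^{-2}}\Big).$$
The term containing $\kappa$ can only increase the determinant. Lemma 2(b) therefore gives, with $F_0$ the value of (4.3) at our solution,
$$\max_i|q_{A^x}(v_i)-p_{y_i}|=\delta,\qquad F(A^x)\le d\,(F_0+\delta). \tag{4.5}$$

*Lower bound.* Apply (3.3) with
$$\chi R=T^x-\big[(\Gamma^x-(1-x)I_r)\oplus0\big].$$
The Schur complement of the lower block of $\chi R$ tends to $(1-x)I_r$. Thus w.h.p. $R\succ0$, and
$$\tfrac1d\log\det R=\alpha\,\mathbb E\psi(\theta_y)-\log\chi+\delta .$$
Next, $-L_y^*(\lambda_y)=L_y(p_y)-\lambda_yp_y$, and (4.2) gives
$$\alpha\,\mathbb E\lambda_yp_y=(1-\chi)+\frac\kappa\chi(1-\chi-\beta)=1-\chi-\kappa .$$
Substituting these in (3.3) and letting $x\uparrow1$, we obtain
$$F(\hat A)\ge dF_0+\chi^{-1}\langle\Gamma,\hat A_{11}\rangle-o(d). \tag{4.6}$$

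*Proof of (ii).* Here $\Gamma\succ0$ by (4.4). Comparing (4.5) with (4.6) gives $\operatorname{tr}\hat A_{11}=o(d)$.

*Proof of (i).* Fix $x_1<1$ and a unit vector $e$ with $e^T\Gamma^{x_1}e<0$. Let $w=We$, where $W$ is the matrix of Lemma 2(c) for $\theta^{x_1}$. Since $T\preceq T^{x_1}/x_1$, w.h.p. $w^TPw\le-c_2$ for a constant $c_2>0$.

Adding $td\,ww^T$ to $A^x$, with $t>0$, increases the determinant and adds $t(v_i^Tw)^2$ to the $i$th distance. By (4.5), the Lipschitz bound on $L_y'$, and the fourth-moment bound in Lemma 2(c),
$$\tfrac1dF(A^x+td\,ww^T)\le F_0+t\,w^TPw+Ct^2+\delta ,$$
where $C$ does not depend on $x$ or $t$. Choose $t$ small, and then $x$ close to $1$. This shows $F(\hat A)\le d(F_0-c_3)$ for some $c_3>0$. By (4.6),
$$\alpha\pi_+\pi_-(\theta_+-\theta_-)\langle M,\hat A_{11}\rangle\ge\operatorname{tr}\hat A_{11}+(\chi c_3-o(1))\,d .$$
This bounds $\|\hat A_{11}\|/d$ and $\operatorname{sep}(\hat A)$ from below.

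The separation is the integral over $t\ge0$ of the difference of tail probabilities that defines the advantage. Since $\operatorname{tr}\hat A=O(d)$, the variable $q_{\hat A}(v)$ has bounded second moment under each label. Hence a fixed bounded interval carries at least half of this integral, and the advantage is bounded below.

*Proof of (iii).* Now $\kappa=0$, and Lemma 2 applies to $T$ itself. Since $\Gamma\succ0$, w.h.p. $T\succ0$, and
$$T^{-1}=(0\oplus T_{22}^{-1})+W(W^TTW)^{-1}W^T .$$
It follows that $\|P^{-1}\|=O(1)$ and that $q_i:=q_{P^{-1}}(v_i)=p_{y_i}+O(d^{-1/3})$ uniformly. Use (3.3) with $R=P$, together with $F(\hat A)\le F(P^{-1})$, to get
$$D(\hat A,P^{-1})\le\sum_i\big[L_{y_i}(q_i)-L_{y_i}(p_{y_i})-\lambda_{y_i}(q_i-p_{y_i})\big]=O(d^{1/3}).$$
The first claim follows from (3.4).

Let $K=(v_i^Tv_j/d)_{ij}$. The map $X\mapsto(v_i^TXv_i/d)_i$, from Frobenius norm to Euclidean norm, has squared norm $\|K\circ K\|\le\|K\|\max_iK_{ii}=O(1)$. This gives the second claim.

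Finally, $\|\hat A\|=O(d^{1/3})$, while $\|\hat A_{22}\|_F$ is of order $\sqrt d$. So $g^T\hat A_{22}g$ is asymptotically normal with standard deviation of order $\sqrt d$, and it is independent of $y$. The terms of $v^T\hat Av$ that involve $s$ are $o(\sqrt d)$ in probability. Therefore $\operatorname{adv}(\hat A)\to0$. ∎

When $r=1$ and $s$ is Gaussian, (3.1) gives
$$\alpha^*=\Big(\mathbb E\big[(\mathbb E[s^2\mid y]-1)^2\big]\Big)^{-1}.$$
This is the optimal spectral threshold of Mondelli & Montanari (2019). We now show that ITML reaches it, and nearly does so without tuning.

**Corollary 1.**

*(a) If $\alpha<\alpha^*$, then $\operatorname{sep}(\hat A)\to0$ for all fixed $u,\ell,\gamma$.*

*(b) If $\alpha>\alpha^*$ and $\gamma>\sqrt{\pi_-/(\alpha\pi_+)}$, then the conclusions of Theorem 1(i) hold for the thresholds*
$$\frac1{b_y}=1+\Big(1+\frac1\gamma\Big)\Big(\frac1{\theta_y}-1\Big),\qquad\theta_\pm=1\pm\sqrt{\frac{\pi_\mp}{\alpha\pi_\pm}} .$$

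*(c) For any $u<\ell$ and $\gamma$ there is $\alpha_1=\alpha_1(u,\ell,\gamma,\pi_+)$ such that those conclusions hold whenever $\alpha\ge\max\{\alpha_1,\alpha^*+1\}$.*

*Proof.* Part (a) follows from $\alpha_{\rm eff}\le\alpha$.

In (b), $\theta_->0$ because $\alpha>\alpha^*$ and $\Delta\le1/\pi_+$. The condition on $\gamma$ makes $b_+$ positive. Then $\chi=1$ and $\kappa=0$ solve (4.2) with $\beta=1$, so $\alpha_{\rm eff}=\alpha$.

For (c), take any solutions of (4.2) with $\alpha\to\infty$. The bound $\beta\le1$ forces $\theta_\pm\to1$, so $p_+/p_-\to1$. Since $u<\ell$, the larger of $|\lambda_\pm|$ stays bounded away from zero. But $\chi\lambda_y=1/\theta_y-1\to0$, so $\chi\to0$. If $\kappa=0$ along a subsequence, then $p_+=\chi\theta_+\to0$ and $\chi\lambda_+\to-\gamma$, a contradiction. Hence, for large $\alpha$, we have $\beta=1$ and $\chi<1$, and so $\alpha_{\rm eff}>\alpha-1$. ∎

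### 4.3. Feasibility without Slack

Davis et al. introduce slack because the constraints may have no solution. Lemma 2 also tells us when this happens.

**Theorem 2.** *Let*
$$\alpha_{\rm cap}=\frac{\pi_-u+\pi_+\ell}{\pi_+\pi_-(\sqrt\ell-\sqrt u)^2}.$$
*If $\alpha<\alpha_{\rm cap}$, then w.h.p. some $A\succ0$ satisfies all $m$ constraints. If $\alpha>\alpha_{\rm cap}$ and*
$$\Delta<\frac{\sqrt\ell-\sqrt u}{\pi_-\sqrt u+\pi_+\sqrt\ell},$$
*then w.h.p. no $A\succeq0$ does.*

*Proof.* Put $k=\mathbb E\sqrt{b_y}/\mathbb Eb_y$ and $\theta_y=k\sqrt{b_y}$. Then $\theta_-<1<\theta_+$ and
$$\mathbb E(1-\theta_y)=\mathbb E(1-\theta_y)^2=1/\alpha_{\rm cap},\qquad\mathbb E\mu_yb_y=0 .$$

Suppose $\alpha<\alpha_{\rm cap}$. Decrease $\theta_-$ and increase $\theta_+$ slightly, keeping $\beta<1$. By Lemma 2(b), the matrix $I_r\oplus\big(k^{-2}d\,T_{22}^{-2}/\operatorname{tr}T_{22}^{-2}\big)$ is feasible w.h.p.

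For the converse we may discard constraints, so assume that $\alpha$ is only slightly above $\alpha_{\rm cap}$. Then $c(\theta)<0$, and $\beta(\theta^{x_*})=1$ for some $x_*<1$ close to $1$. By (4.1), $z(x_*)>0$. Choose $x<x_*$ close enough that $z(x)>0$. The hypothesis on $\Delta$ says that $\Gamma(\theta)\succ0$ at $\alpha=\alpha_{\rm cap}$, so $\Gamma(\theta^x)\succ0$ by continuity.

Lemma 2 gives $T(\theta^x)\succ0$ w.h.p., and then $T(\theta)\succ0$ by (4.1). Any feasible $A$ would therefore satisfy
$$|c(\theta)|\operatorname{tr}A\le\sum_i\mu_{y_i}q_A(v_i)\le\sum_i\mu_{y_i}b_{y_i}=o(d).$$
But $\sum_iq_A(v_i)=O(\operatorname{tr}A)$, and the dissimilarity constraints force this sum to be at least of order $d$. ∎

## 5. Percentile Thresholds

We now let the two thresholds approach each other, as they do under the percentile rule. In this regime we can identify the learned metric on both sides of the transition.

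### 5.1. Problem Formulation

Let $\epsilon=\epsilon_d\to0$ be deterministic, and assume
$$\frac{1-u}\epsilon\to1,\qquad\frac{\ell-1}\epsilon\to1,\qquad\frac{\sqrt{2/d}}\epsilon\to\sigma\in[0,\infty),\qquad\frac{m\epsilon}d\to a\in(0,\infty). \tag{5.1}$$
The thresholds may depend on the training data. Note that $\epsilon d\to\infty$ and $d\ll m=O(d^{3/2})$.

Put $\bar a=a\gamma/(1+\gamma)$, and let $\zeta\sim N(0,1)$ be independent of $(s,y)$. For $t\in\mathbb R$ and an $r\times r$ matrix $Q\succeq0$, define
$$\Phi(t,Q)=\operatorname{tr}Q+\frac{\bar a}2\,\mathbb E\rho^2,\qquad\rho=\big(1-y(t+s^TQs+\sigma\zeta)\big)_+ . \tag{5.2}$$
This is the objective of a squared-hinge classifier with a trace penalty. It is convex and coercive.

Its minimizer $(t^*,Q^*)$ is unique. Indeed, all minimizers have the same residual $\rho$, by strict convexity of the square. This residual is not identically zero. If it were, stationarity would force $Q=0$, and $t+\sigma\zeta$ cannot satisfy the margin for both labels. So two minimizers give the same value of $t+s^TQs$ on an event of positive probability. Since $s$ has a density, they coincide.

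### 5.2. Analysis

Let $n=d-r$, $\hat g_i=g_i/|g_i|$ and $\zeta_i=(|g_i|^2-n)/\sqrt{2n}$. The directions $\hat g_i$ are uniform on the sphere and independent of all $(s_j,y_j,\zeta_j)$. The next lemma says that each training distance can be adjusted separately.

**Lemma 4.** *Let $\nu_1,\dots,\nu_m$ be uniformly bounded functions of $(s_j,y_j,\zeta_j)_{j\le m}$, and let $X_\nu=\sum_i\nu_i(\hat g_i\hat g_i^T-I/n)$. Under (5.1),*
$$\epsilon\|X_\nu\|\to0,\qquad\|X_\nu\|_F^2=\sum_i\nu_i^2+o(m),\qquad\sum_i(\hat g_i^TX_\nu\hat g_i-\nu_i)^2=o(m).$$

*Proof.* Condition on the $\nu_i$. Bernstein's inequality on a net of the sphere gives $\|X_\nu\|=O(\sqrt{m/d})=O(\epsilon^{-1/2})$.

The variables $(\hat g_i^T\hat g_j)^2-1/n$, for $i<j$, are centered and uncorrelated, with variance $O(d^{-2})$. Thus the cross terms in $\|X_\nu\|_F^2$ have standard deviation $O(m/d)$. Likewise, each $\hat g_i^TX_\nu\hat g_i-\nu_i$ has second moment $O(m/d^2)=o(1)$. ∎

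**Theorem 3.** *In the model of Section 3, under (5.1),*
$$\big\|\hat A-I-\epsilon d\,(Q^*\oplus0)\big\|_F=o(\epsilon d). \tag{5.3}$$
*For a new pair, the conditional law of*
$$\Big(y,\ \epsilon^{-1}\big(q_{\hat A}(v)-\tfrac1d\operatorname{tr}\hat A_{22}\big)\Big)$$
*given the training data converges to the law of $(y,\ s^TQ^*s+\sigma\zeta)$.*

*Proof.* For a symmetric $r\times r$ matrix $H$ with $\|H\|<1$, let
$$\Phi_H=\min_{t,\,Q\succeq0}\{\Phi(t,Q)+\langle H,Q\rangle\}.$$
We bound $\min F$ from above by $\Phi_0$, and a perturbed objective from below by $\Phi_H$.

*Upper bound.* Let $\nu$ be a bounded continuous function of $(s,y,\zeta)$, and put $\nu_i=\nu(s_i,y_i,\zeta_i)$. Take
$$A=(I_r+\epsilon dQ^*)\oplus\big((1+\epsilon t^*)I-\epsilon X_\nu\big).$$
By Lemma 4, $A\succeq(1-o(1))I$ and
$$D(A,I)\le\epsilon d\,\Big(\operatorname{tr}Q^*+\frac a2\,\mathbb E\nu^2+o(1)\Big).$$
The same lemma shows that, up to an error whose empirical mean square tends to zero,
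$$\frac{q_A(v_i)-1}\epsilon=t^*+s_i^TQ^*s_i+\sigma\zeta_i-\nu_i .$$
All the distances are at least $1-o(1)$. So each loss is at most $\frac\gamma2(1+o(1))$ times the squared violation of its constraint. Hence
$$\frac{F(A)}{\epsilon d}\le\operatorname{tr}Q^*+\frac a2\,\mathbb E\Big[\nu^2+\gamma\big(1-y(t^*+s^TQ^*s+\sigma\zeta-\nu)\big)_+^2\Big]+o(1).$$
Let $\nu$ approach $-y\gamma\rho/(1+\gamma)$ in $L^2$, where $\rho$ is the residual at $(t^*,Q^*)$. This gives
$$F(\hat A)\le\epsilon d\,(\Phi_0+o(1)). \tag{5.4}$$

*Lower bound.* Let $(t,Q)$ attain $\Phi_H$, with residual $\rho$, and put $\nu^*=-y\gamma\rho/(1+\gamma)$. As in Section 5.1, $\nu^*$ is not identically zero. The optimality conditions are
$$\mathbb E\nu^*=0,\qquad N:=I+H+a\,\mathbb E[\nu^*ss^T]\succeq0,\qquad\langle N,Q\rangle=0 .$$
They imply $J(\nu^*)=\Phi_H$, where
$$J(\nu)=a\,\mathbb E\Big[\nu(\sigma\zeta-y)-\frac{1+\gamma}{2\gamma}\,\nu^2\Big].$$

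Fix $\eta>0$. Multiply $\nu^*$ by a constant slightly below one, truncate it at a high level, and rescale it on one label class to restore its mean. We obtain a bounded continuous $\nu$ with
$$y\nu\le0,\qquad\mathbb E\nu=0,\qquad I+H+a\,\mathbb E[\nu ss^T]\succ0,\qquad J(\nu)\ge\Phi_H-\eta .$$
Put $\nu_i=\nu(s_i,y_i,\zeta_i)$. After rescaling one class by a further factor $1+o(1)$, we may assume $\sum_i\nu_i=0$. We apply Lemma 1 with $\lambda_i=\epsilon\nu_i$.

With $\nu_i'=\nu_i|g_i|^2/d$, we have
$$P_{22}=(1+\tau)I+\epsilon X_{\nu'},\qquad n\tau=\epsilon\sum_i\nu_i'=\epsilon d\,\big(a\sigma\,\mathbb E\nu\zeta+o(1)\big).$$
So $\|P_{22}-I\|\to0$, and a second-order expansion using Lemma 4 gives
$$\log\det P_{22}=\epsilon d\,\Big(a\,\mathbb E\big[\sigma\nu\zeta-\tfrac12\nu^2\big]+o(1)\Big).$$
Also $P_{11}\to I+a\,\mathbb E[\nu ss^T]$. The conditional second moment of $\|P_{12}\|_F$ is $O(\epsilon^2m/d)=O(\epsilon)$, so $P_{12}\to0$. Consequently $R=P+(H\oplus0)$ is positive definite w.h.p., and $\log\det R=\log\det P_{22}+O(1)$. Finally, $\sum_i\nu_i=0$ and $b_y=1+\epsilon y+o(\epsilon)$ give
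$$\sum_iL^*_{y_i}(\lambda_i)=\epsilon d\,\Big(a\,\mathbb E\big[\nu y+\tfrac1{2\gamma}\nu^2\big]+o(1)\Big).$$
Thus (3.3) becomes
$$F(\hat A)+\langle H,\hat A_{11}\rangle\ge D(\hat A,R^{-1})+\epsilon d\,(\Phi_H-\eta-o(1)). \tag{5.5}$$

*Identifying the blocks.* Since $\eta$ is arbitrary, (5.4) and (5.5) give
$$\langle H,\hat A_{11}\rangle/(\epsilon d)\ge\Phi_H-\Phi_0-o(1).$$
By coercivity and uniqueness of $Q^*$, the function $H\mapsto\Phi_H$ is differentiable at zero with gradient $Q^*$. Taking $H$ to be small positive and negative multiples of basis matrices gives $\hat A_{11}/(\epsilon d)\to Q^*$.

For $H=0$, the same two bounds give $D(\hat A,P^{-1})\le(\eta+o(1))\epsilon d$. LogDet divergence is twice a Gaussian relative entropy, so it cannot increase on passing to a principal block. The block $B=(P^{-1})_{22}$ satisfies $\|B\|\to1$ and $\|B-I\|_F=O(\sqrt{\epsilon d})$. By (3.4),
$$\|\hat A_{22}-I\|_F\le(4\eta+o(1))\,\epsilon d .$$
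Hence this norm is $o(\epsilon d)$. The block $\hat A_{12}$ has rank at most $r$, and $\|\hat A_{12}\|^2\le\|\hat A_{11}\|\|\hat A_{22}\|=o((\epsilon d)^2)$. This proves (5.3).

Let $Z$ be the matrix inside the norm in (5.3). For a new pair, $v^TZv-\operatorname{tr}Z_{22}$ has second moment $O(\|Z\|_F^2)$. The last claim now follows from the central limit theorem for $|g|^2$. ∎

Let $z_0=1.6449\ldots$ be the 95th percentile of $N(0,1)$. Define $t_0$ and $\omega$ by
$$\omega=\pi_+\,\mathbb E(1-t_0-\zeta/z_0)_+=\pi_-\,\mathbb E(1+t_0+\zeta/z_0)_+ .$$

**Corollary 2.** *Let $u$ and $\ell$ be the empirical 5th and 95th percentiles of $|v_i|^2/d$, and let $m/d^{3/2}\to C\in(0,\infty)$. Then $\operatorname{adv}(\hat A)$ converges to the advantage of the statistic $s^TQ^*s+\zeta/z_0$, where $Q^*$ minimizes (5.2) with $\sigma=1/z_0$ and $a=\sqrt2\,z_0C$. This limit is positive if and only if*
$$C>\frac{1+\gamma}{\sqrt2\,z_0\,\gamma\,\omega\,\Delta}. \tag{5.6}$$

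*Proof.* The central limit theorem and uniform convergence of empirical distribution functions give (5.1) with $\epsilon=z_0\sqrt{2/d}$. The limit law in Theorem 3 is continuous under each label, so the advantage converges.

The best intercept for $Q=0$ is $t_0$. At $(t_0,0)$ the gradient of $\Phi$ in $Q$ is $I-\bar a\omega M$. So $Q^*=0$ exactly when $\bar a\omega\Delta\le1$, which is the negation of (5.6). In that case the statistic is independent of $y$.

Now suppose that $Q^*\ne0$ but the advantage is zero. Then the statistic is stochastically no larger for dissimilar pairs than for similar pairs. The hinge term of $\Phi$ does not increase if we replace its law for dissimilar pairs by its law for similar pairs. By Jensen's inequality, the term again does not increase if we then replace $s^TQ^*s$ by its mean under that law. Thus $Q=0$, with a suitable intercept, has no larger hinge term and a smaller trace. This contradicts optimality. ∎

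## 6. An Example

We evaluate the formulas in one case. The numbers below are asymptotic values, and no simulations are reported.

Let $v\sim N(0,I_d)$ and $r=1$, and call a pair dissimilar when $|s|$ exceeds its median. Then $\pi_\pm=\frac12$, $\Delta\approx1.715$ and $\alpha^*\approx1.36$. Take $\gamma=1$.

| Thresholds | Constraints at the transition | Source |
|---|---|---|
| Chosen from $m/d$ | $1.36\,d$ | Corollary 1 |
| $u=1/5,\ \ell=5$ | $1.75\,d$ | Theorem 1 |
| 5th and 95th percentiles | $0.99\,d^{3/2}$ | Corollary 2 |

In the second row, $\chi=1$, $\kappa=0$ and $\theta=(1/3,5/3)$ solve (4.2) for all $\alpha\le9/4$, so $\alpha_{\rm eff}=4\alpha^2/9$. Below the transition, the learned squared distances of dissimilar training pairs are five times those of similar ones, yet the metric has no advantage on new pairs. In the third row, $\omega\approx0.506$.

Our results assume independent pairs and Gaussian nuisance directions, so they do not cover constraints that reuse a small pool of points. For fixed thresholds, we have located the transition but have not computed the size of the separation above it, and we do not treat the boundary $\alpha_{\rm eff}=\alpha^*$. Below that transition, the separation always vanishes, but we prove that the advantage vanishes only when $\beta<1$.
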